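# Estimating Nonlinear Functionals of Conditional Expectations without a Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of $E[\varphi(x,E[y|x])]$. The known function $\varphi$ is Hölder of order $r$ in its second argument, $E[y|x]$ is Hölder of unknown order $s$, and $x\in[0,1]^d$ has a density that is bounded above and away from zero but otherwise arbitrary. Our estimator is assembled from polynomial fits to a fixed number of nearest neighbors. It has no bandwidth and needs only an upper bound on $s$. With bounded conditional variances, its root mean squared error is $O(n^{-1/2}+n^{-2s/d}+n^{-rs/(2s+d)})$, up to a logarithm on one boundary. If $s>d/4$, $r>1+d/(2s)$, and $y$ has nine bounded conditional moments, it is asymptotically normal, with variance within $O(1/k)$ of the efficiency bound for a fixed integer $k$. Conversely, for every continuous, nonaffine function $\varphi$ of $E[y|x]$ alone, this bound, evaluated at the Hölder index of $\varphi$, gives the minimax exponent. Inverse density weighted expectations and integral functionals of densities are treated as extensions.

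JEL codes: C13, C14, C21

Keywords: Semiparametric, Conditional Expectation, Nearest Neighbors, Bandwidth Selection, Minimax Rate.

## 1 Introduction

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be iid with $x\in[0,1]^d$ and $y\in\mathbb R^p$, and let $g(x)=E[y|x]$. We wish to estimate

$$\theta=E[\varphi(x,g(x))] \tag{1}$$

for a known function $\varphi$. Average treatment effects, explained variances, Bayes risks and values of optimal treatment rules have this form. The usual estimators first smooth the data, by an amount that depends on $n$, on $\varphi$, and often on the unknown smoothness of $g$.

Lewbel and Schennach (2007) found an exception. For scalar $x$ with density $f$, they estimated $E[y/f(x)]=\int g(x)dx$ at rate root $n$ by sorting the data and summing. Spacings of fixed length $k$ cost only a factor $1+1/k$ in variance. They attributed this to linearity, and contrasted it with nonlinear functionals, for which smoothing seemed necessary. Holzmann and Meister (2024) extended the estimator to multivariate $x$, again for linear functionals.

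We show that linearity is not needed. Under the conditions of Section 2, one construction without a bandwidth handles every $\varphi$, smooth or kinked, in every dimension, and attains the best possible exponent.

The estimator has three ingredients. The first is a polynomial expansion of $\varphi$. Fix a real Schwartz function $W$ on $\mathbb R^p$ whose Fourier transform equals one near the origin and vanishes outside the unit ball. Let $\varphi_j(x,\cdot)$ be the convolution of $\varphi(x,\cdot)$ with $2^{jp}W(2^j\,\cdot)$, and let $Q_j(x,\cdot)$ be its Taylor polynomial of degree $4^j$ at the origin. With $Q_{-1}=0$, define

$$P_j=Q_j-Q_{j-1},\qquad \Psi_j(z,t)=P_j(x,t)+\lambda_j\nabla P_j(x,t)'(y-t). \tag{2}$$

Derivatives are taken in $t$. The switch $\lambda_j\in\{0,1\}$ is given in (4) below, and equals one for all $j$ when $\varphi$ has smoothness above two.

The second is the polar form. For a polynomial $P$ of degree at most $N$, let $\langle P\rangle(t_1,\dots,t_N)$ be the unique symmetric function that is affine in each argument and equals $P(t)$ when all arguments equal $t$. For example, $t^2$ becomes the average of $t_lt_{l'}$ over $l\neq l'$. At independent arguments with common mean $\mu$, the polar form has expectation $P(\mu)$.

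The third is a nearest neighbor fit. Fix integers $k\ge1$, $K\geq1$ and $L\ge0$, and let $N_j=k4^j$. For each $j$, divide the sample by index into $N_j+1$ groups of size $n_j=\lfloor n/(N_j+1)\rfloor$. Let $I_j$ be the observations used, and let $l(i)$ be the group containing $i$. In group $l$, regress $y$ on a polynomial of degree $L$ using only the $K$ points nearest to $x$, and call the fitted value $Z_{jl}(x)$. The estimator is

$$\hat\theta=\sum_{j=0}^{J}T_j,\qquad T_j=\frac1{|I_j|}\sum_{i\in I_j}\langle\Psi_j(z_i,\cdot)\rangle\big(Z_{jl}(x_i):l\ne l(i)\big). \tag{3}$$

The sum continues until the data run out: $J$ is the last $j$ with $n_j\ge K+2$.

To see why this works, note that $P_j$ has size $2^{-jr}$ and varies on the scale $2^{-j}$. About $4^j$ independent noisy fits therefore suffice to estimate it without bias from the noise, and with an error no larger than its own size. Smaller groups make each fit more biased, but they are used only for the small terms of the expansion. All resolutions enter (3), and none has to be selected.

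Several of these ideas have a history. Unbiased estimation of polynomial approximations is used in Gaussian models by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), Collier and Comminges (2019), and Han, Jiao and Mukherjee (2020). These papers tune the approximation to the noise level and resolve logarithmic factors that we do not. The threshold $r>1+d/(2s)$ and frequency decompositions of a functional appear in Ibragimov, Nemirovskii and Khas'minskii (1986) and Koltchinskii and Zhilova (2021); see also Chang and Kuchibhotla (2026). Series that use more observations for later terms occur in simulation (Holtz, Nazarov and Peres, 2011). Fitting each factor of a product on its own subsample is due to Newey and Robins (2018).

The threshold $s>d/4$ is known for smooth functionals of a density (Birgé and Massart, 1995, Kerkyacharian and Picard, 1996), where Mukherjee, Tchetgen Tchetgen and Robins (2015) adapt to $s$ by Lepski's method. Tuned estimators reach it for doubly robust regression functionals (Robins et al., 2008), even with a rough $f$ (Liu et al., 2017, McClean et al., 2024). Jiao, Gao and Han (2018) show that fixed nearest neighbors are nearly minimax for entropy when $s\le2$. Lower bounds caused by a rough $f$ are given for constant variances by Aronow and Lopatto (2026), for conditional treatment effects by Hou and Li (2026), and for the expected conditional covariance by Park (2026). We claim no priority for the term $n^{-2s/d}$ when $\varphi$ is quadratic. To our knowledge, the results below for general $\varphi$ and rough $f$ are new even among tuned estimators.

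Section 2 states the results and Section 3 gives examples. The Appendix contains the proofs.

## 2 Asymptotics

### 2.1 Main results

For $a>0$, the bound $\|h\|_{C^a}\le B$ means that all partial derivatives of $h$ of order $0,\dots,\lceil a\rceil-1$ are bounded by $B$, and that the highest ones are Hölder with exponent $a-\lceil a\rceil+1$ and constant $B$. Let $D=\binom{d+L}{L}$.

**Condition 1** *The $z_i$ are iid, and $x$ has a density $f$ on $[0,1]^d$ with $1/B\le f\le B$.*

**Condition 2** *$E[|y|^q\,|\,x]\le B$ for some $q\ge2$.*

**Condition 3** *$\|g\|_{C^s}\le B$ for some $0<s\le L+1$.*

**Condition 4** *$\varphi$ is measurable and, for some $r>0$, $\|\varphi(x,\cdot)\|_{C^r(\mathbb R^p)}\le B$ for all $x$.*

**Condition 5** *$K>L(D-1+q)$ and $n\ge(k+1)(K+2)$.*

No continuity is required of $f$, or of $\varphi$ in $x$. Only the values of $\varphi$ on the range of $g$ affect $\theta$, so a function that is smooth near a known compact set containing that range can be cut off to satisfy Condition 4. The estimator does not use $s$ or $B$. Since $\varphi$ is known, so is $r$, and we set

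$$\lambda_j=1\ \text{ if } r>2 \text{ or } 4^j<(n/k)^{1-1/r},\qquad \lambda_j=0\ \text{ otherwise.} \tag{4}$$

Thus $\lambda_j\equiv1$ for $r>2$ and $\lambda_j\equiv0$ for $r\le1$. For $1<r\le2$ the rule involves $n$, but nothing unknown.

**Theorem 1** *Under Conditions 1 through 5, with $k$ fixed,*

$$\big(E(\hat\theta-\theta)^2\big)^{1/2}\le C\Big[n^{-1/2}+\Lambda\big(n^{-2s/d}+n^{-rs/(2s+d)}\big)\Big],$$

*where $\Lambda=\ln n$ if $r=2+4s/d$ and $\Lambda=1$ otherwise. The constant depends only on $k$, $W$ and the constants in the Conditions.*

In particular, $\hat\theta$ is root $n$ consistent when $s\ge d/4$ and $r\ge1+d/(2s)$, except possibly at the corner $(s,r)=(d/4,3)$. For the limiting distribution, define

$$\psi(z)=\varphi(x,g(x))+\nabla\varphi(x,g(x))'(y-g(x))-\theta,\qquad\sigma^2=E[\psi(z)^2].$$

This $\sigma^2$ is the efficiency bound for $\theta$ in the nonparametric model (Newey, 1994).

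**Theorem 2** *Let Conditions 1 through 5 hold with $s>d/4$ and $r>1+d/(2s)$. There are constants $C,\eta>0$, not depending on $n$ or $k$, for which the following hold.*

*(a) For fixed $k$, $\sigma_n^2=n\operatorname{Var}\hat\theta$ satisfies*

$$\sigma^2\le\liminf\sigma_n^2\le\limsup\sigma_n^2\le\sigma^2+C/k.$$

*If also $q\ge9$ and $\sigma>0$, then $n^{1/2}(\hat\theta-\theta)/\sigma_n\xrightarrow{d}N(0,1)$.*

*(b) The $L^2$ norm of $n^{1/2}(\hat\theta-\theta)-n^{-1/2}\sum_i\psi(z_i)$ is at most $C[k^{-1/2}+k^{1/2}(k/n)^\eta]$. Hence $n^{1/2}(\hat\theta-\theta)\xrightarrow{d}N(0,\sigma^2)$ whenever $k\to\infty$ and $\ln k=o(\ln n)$.*

Both features of the ordered data estimator thus carry over: a fixed $k$ costs $O(1/k)$ in variance, and $k$ may diverge arbitrarily slowly to achieve efficiency. Inference with fixed $k$ needs no variance formula. Compute $\hat\theta$ on a fixed number $G\ge2$ of disjoint subsamples of equal size. By the normality in part (a), the usual $t$ statistic of these $G$ estimates converges to Student's $t_{G-1}$, as in Ibragimov and Müller (2010).

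An unbounded series such as (3) is needed for a reason that goes back to Halmos (1946). Suppose $y$ is binary and an estimator is a sum of terms, each using the regressors and at most $m$ responses chosen according to the regressors. When $g$ equals a constant $t$, its expectation is a polynomial in $t$ of degree at most $m$. If $\varphi$ does not depend on $x$, asymptotic unbiasedness then forces $\varphi$ to be such a polynomial.

### 2.2 Optimality

The next result applies to each individual $\varphi$. Let $\mathcal G\subset\mathbb R^p$ be a closed cube in the interior of a simplex, and let $y$ take values in the vertices of that simplex. For $p=1$, this is binary response. Fix $B>\max_{t\in\mathcal G}|t|$. Let $\mathcal P_s$ be the set of such distributions with $1/2\le f\le2$, $g$ taking values in $\mathcal G$, and $\|g\|_{C^s}\le B$.

For $\varphi:\mathcal G\to\mathbb R$, let $r(\varphi)\in[0,\infty]$ be the supremum of the $r$ for which $\varphi$ has an extension with finite $C^r(\mathbb R^p)$ norm, or zero if there is none. Let $R_n$ be the minimax root mean squared error for $E[\varphi(g(x))]$ over $\mathcal P_s$.

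**Theorem 3** *For every $s>0$ and every continuous $\varphi$ on $\mathcal G$ that is not affine,*

$$\liminf_{n\to\infty}\frac{-\ln R_n}{\ln n}=\min\left\{\frac12,\ \frac{2s}{d},\ \frac{r(\varphi)\,s}{2s+d}\right\}.$$

By Theorem 1, $\hat\theta$ attains every smaller positive exponent once $r$ is close enough to $r(\varphi)$ and $L+1\ge s$. No estimator, however tuned, is uniformly root $n$ consistent over $\mathcal P_s$ if $s<d/4$ or $r(\varphi)<1+d/(2s)$. The term $2s/d$ reflects the roughness of $f$, and can be improved when $f$ is known or sufficiently smooth (Robins et al., 2008).

### 2.3 Extensions

#### 2.3.1 Inverse density weights

Consider $\vartheta=E[\varphi(x,g(x))/f(x)]=\int\varphi(x,g(x))dx$, and let

$$\hat\vartheta=\sum_{j=0}^J\int\langle P_j(x,\cdot)\rangle\big(Z_{j1}(x),\dots,Z_{jN_j}(x)\big)\,dx.$$

**Corollary 4** *Under Conditions 1 through 5, with $k$ fixed, the root mean squared error of $\hat\vartheta$ is at most $C[n^{-1/2}+\Lambda'(n^{-s/d}+n^{-rs/(2s+d)})]$, where $\Lambda'=\ln n$ if $r=1+2s/d$ and $\Lambda'=1$ otherwise. The same bound holds for $\hat\theta-\theta$ if every $\lambda_j$ is set to zero.*

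For linear $\varphi$ this is the rate of Holzmann and Meister (2024). The last claim shows that when $1+d/(2s)<r\le2$, root $n$ consistency does not need the dependence on $n$ in (4).

#### 2.3.2 Functionals of the density

Now consider $\int\Phi(x,f(x),g(x))dx$. Draw independent fair coins $c_i\in\{0,1\}$. Let $\tilde x_i=x_i$ if $c_i=1$, and otherwise let $\tilde x_i$ be an independent uniform draw. Let $\tilde y_i=(c_i,c_iy_i)$.

**Corollary 5** *Suppose Conditions 1 through 3 hold with $B$ known, $\|f\|_{C^s}\le B$, and $\Phi$ satisfies Condition 4 on $\mathbb R^{1+p}$. Then $\int\Phi(x,f,g)dx$ has the form (1) for the sample $(\tilde x_i,\tilde y_i)$, and Conditions 1 through 4 hold for that sample with the same $q,r,s$. Theorems 1 and 2 therefore apply to it.*

The efficiency statements refer to the transformed sample, which discards about half of the original data.

## 3 Examples

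### 3.1 Latent Distributions from Binomial Data

Suppose we observe $y=I(w>x)$, where $w\in[0,1]$ is a latent willingness to pay and $x$ is an independent bid. Then $g$ is the survival function of $w$. Ordered data estimate moments of $w$, which are linear in $g$. Corollary 4 also covers nonlinear features, such as the Gini mean difference $\int2g(1-g)dx$ and rank dependent expectations $\int\varphi(g(x))dx$. These are estimated at rate root $n$ when $s>1/2$ and $r>1+1/(2s)$.

### 3.2 Treatment Effects

Let $a$ be a binary treatment, $w$ a bounded outcome, and $y=(a,aw,(1-a)w)$. Assume unconfoundedness and a known overlap bound. The conditional treatment effect is $\tau(g(x))$, where $\tau(t)=t_2/t_1-t_3/(1-t_1)$. Theorem 2 applies to the mean of any infinitely differentiable function of this effect when $s>d/4$. The gain from optimal targeting, $E[\max(\tau,0)]$, has $r=1$ and is estimated at rate $n^{-s/(2s+d)}$.

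### 3.3 Bayes Risk and Entropy

For binary $y$, the Bayes risk has $\varphi(t)=\min(t,1-t)$. Theorem 1 gives the rate $n^{-s/(2s+d)}$, and Theorem 3 shows that this exponent cannot be improved. Under the assumptions of Corollary 5 with $s>d/4$, both the entropy $-\int f\ln f$ and $E[yI(x\in A)/f(x)]$, for any measurable set $A$, are estimated at rate root $n$.

## 4 Conclusion

For functionals of the form (1) and a design density bounded above and away from zero, avoiding bandwidth selection costs nothing in the exponent of convergence. In the interior of the root $n$ region, it costs an arbitrarily small amount of variance. The results are asymptotic. The constants in our bounds can be large when $k$ is small relative to the variance of the fits, and we have not studied finite sample behavior. Exact logarithmic factors and densities that approach zero remain open.

## Appendix A

Conditions 1 through 5 are maintained, except in the lower bounds. The positive constants $C,c,\eta$ may change from line to line and do not depend on $n,k,j,m$ unless stated. We write $\|\cdot\|$ for the $L^2$ norm, $|\partial^mP|$ for the largest absolute $m$-th order partial derivative in $t$, and $(N)_m=N(N-1)\cdots(N-m+1)$. Note that $(N)_m\ge(N/e)^m$ for $m\le N$.

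**Lemma 6** *For every $A$, uniformly in $x$, $|t|\le A$ and $j,m\ge0$,*

$$|\partial^mP_j(x,t)|\le C_A2^{-jr}2^{(j+1)m}.$$

*Moreover $\sum_jP_j=\varphi$, and $\sum_j\nabla P_j=\nabla\varphi$ if $r>1$.*

**Proof.** The kernel $W$ integrates to one and its other moments vanish, so $\sup|\varphi-\varphi_j|\le C2^{-jr}$. By Bernstein's inequality, a bounded function with spectrum in the ball of radius $2^j$ is entire, and each partial differentiation multiplies its supremum by at most $2^j$. With $\varphi_{-1}=0$, this gives

$$|\partial^m(\varphi_j-\varphi_{j-1})|\le C2^{-jr}2^{jm},\qquad|\partial^m\varphi_j|\le C2^{jm}.$$

The second bound yields

$$|\partial^m(\varphi_j-Q_j)(x,t)|\le C2^{jm}\sum_{l\ge0,\ l>4^j-m}\frac{(2^j|t|_1)^l}{l!}\le C2^{(j+1)m}\,2^{-4^j}\exp(2^{j+1}|t|_1).$$

For $|t|\le A$, the product of the last two factors is at most $C_A2^{-jr}$. Now write $P_j=(\varphi_j-\varphi_{j-1})-(\varphi_j-Q_j)+(\varphi_{j-1}-Q_{j-1})$. The series telescopes to $\varphi$, and its gradient converges locally uniformly if $r>1$. ■

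**Lemma 7** *Let $Z(x)$ be the fit from a group of $n_0\ge K+2$ observations, and let $\mu(x)=EZ(x)$. Then $E|Z(x)|^q\le C$ and $|\mu(x)-g(x)|\le Cn_0^{-s/d}$. For any coordinates $a,b$,*

$$\iint|\operatorname{Cov}(Z_a(x),Z_b(x'))|\,dx\,dx'\le C/n_0. \tag{5}$$

**Proof.** Fix $x$, and let $R$ be the distance to its $(K+1)$-th neighbor. The ball of radius $R$ meets the cube in volume at least $cR^d$, and its probability content has the Beta$(K+1,n_0-K)$ distribution. Hence $n_0R^d$ has bounded moments of every order.

Given $R$ and the set of indices of the $K$ nearest points, those observations are iid from the distribution restricted to the ball. Their rescaled positions $(x_i-x)/R$ have a density bounded by $C$ on the unit ball. The fit is $\sum_lw_ly_l$ with $|w|\le1/\varsigma$, where $\varsigma$ is the least singular value of the $K\times D$ matrix of monomials at these positions.

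If $L=0$, then $\varsigma\ge1$. If $L\ge1$, a polynomial of degree at most $L$ with unit coefficient vector is smaller than $\epsilon$ in absolute value on a subset of the unit ball of volume at most $C\epsilon^{1/L}$ (Brudnyi and Ganzburg, 1973). If $\varsigma\le\epsilon$, some member of an $\epsilon$-net of the unit sphere in $\mathbb R^D$ defines a polynomial smaller than $C\epsilon$ at all $K$ positions. Therefore

$$\Pr(\varsigma\le\epsilon\,|\,R)\le C\epsilon^{K/L-(D-1)}.$$

Condition 5 gives $E[|w|^q|R]\le C$, and so $E[|Z(x)|^q|R]\le C$. The fit reproduces the Taylor polynomial of $g$ at $x$, so $|\mu(x)-g(x)|\le CE[|w|R^s]\le Cn_0^{-s/d}$.

For (5), take an independent copy of the group. Let a superscript $(i)$ mean that observation $i$ is replaced by its copy, and $[i]$ that the first $i$ observations are replaced. Telescoping, and exchanging observation $i$ with its copy, gives

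$$\operatorname{Cov}(F,G)=\tfrac12\sum_iE\big[(F-F^{(i)})(G^{[i-1]}-G^{[i]})\big].$$

Let $Z^-$ and $R^-$ be the fit and radius with observation 1 deleted. By the Cauchy–Schwarz inequality and symmetry, the left side of (5) is at most

$$\frac{n_0}2E\Big(\int|Z-Z^{(1)}|dx\Big)^2\le2n_0E\Big(\int|Z-Z^-|dx\Big)^2.$$

Let $I(x)$ indicate that $x_1$ is among the $K$ points nearest to $x$. The last integrand vanishes unless $I(x)=1$, in which case $|x-x_1|\le R\le R^-$. Put $\omega(x)=(1+n_0|x-x_1|^d)^2$, so that $\int\omega^{-1}dx\le C/n_0$. Another application of Cauchy–Schwarz bounds the last display by

$$C\int E\big[I\omega(|Z|^2+|Z^-|^2)\big]dx.$$

By exchangeability, $E[I\omega|Z|^2]\le(K/n_0)E[(1+n_0R^d)^2|Z|^2]\le C/n_0$. Since $x_1$ is independent of $(Z^-,R^-)$,

$$E[I\omega|Z^-|^2]\le CE\big[(R^-)^d(1+n_0(R^-)^d)^2|Z^-|^2\big]\le C/n_0.\quad■$$

**Lemma 8** *Take $N+1$ groups of size $n_0\ge K+2$, and let $n'=(N+1)n_0$. Let $\Psi(z,t)$ be a polynomial in $t$ of degree at most $N$, let $\bar\Psi(x,t)=E[\Psi(z,t)|x]$, and form $T$ from $\Psi$ as in (3). Put*

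$$A_m=\big\|\,|\partial^m\Psi(z,\mu(x))|\,\big\|,\qquad\bar A_m=\sup_x|\partial^m\bar\Psi(x,\mu(x))|.$$

*Then $T=n'^{-1}\sum_i\Psi(z_i,\mu(x_i))+\rho_1+\rho_2$, where $E\rho_1=E\rho_2=0$, $n'E\rho_1^2\le C\bar A_1^2$, and*

$$n'E\rho_2^2\le\sum_{m\ge1}\frac{(C/N)^m}{m!}A_m^2+N\sum_{m\ge2}\frac{(C/N)^m}{m!}\bar A_m^2.$$

*Also, $\rho_2$ is uncorrelated with every square integrable function of a single observation.*

**Proof.** Let $\xi_l=Z_l-\mu$, where $Z_l$ is the fit from group $l$. For a set $S$ of $m\ge1$ groups, let $H_S(z)$ be the $m$-th differential of $\Psi(z,\cdot)$ at $\mu(x)$, applied to $(\xi_l(x):l\in S)$ and divided by $(N)_m$. By uniqueness of the polar form,

$$\langle\Psi(z,\cdot)\rangle(Z_{l'}(x):l'\ne l)=\Psi(z,\mu(x))+\sum_{S\not\ni l}H_S(z).$$

Let $\bar H_S$ be the integral of $H_S(z)$ over the distribution of $z$. For $l\notin S$, let $G_{l,S}$ be the average of $H_S(z_i)-\bar H_S$ over group $l$. Then

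$$T-\frac1{n'}\sum_i\Psi(z_i,\mu(x_i))=\frac1{N+1}\sum_l\sum_{S\not\ni l}G_{l,S}+\sum_S\Big(1-\frac{|S|}{N+1}\Big)\bar H_S. \tag{6}$$

Let $\rho_1$ consist of the terms in the last sum with $|S|=1$, and let $\rho_2$ be the rest.

The variable $G_{l,S}$ depends only on the groups in $S\cup\{l\}$, and vanishes when any one of them is integrated out. The same is true of $\bar H_S$ and the groups in $S$. This proves the claims about means and correlation. It also shows that terms indexed by different sets of groups are orthogonal.

By Lemma 7, $EG_{l,S}^2\le C^mA_m^2/(n_0(N)_m^2)$. There are $(N+1)\binom Nm$ pairs $(l,S)$ with $|S|=m$, and each union $S\cup\{l\}$ arises from $m+1$ of them. The double sum in (6) therefore has second moment at most

$$\frac1{n'}\sum_{m\ge1}\frac{(m+1)C^mA_m^2}{m!\,(N)_m}.$$

Next, $(N)_m^2E\bar H_S^2$ is a sum of $p^{2m}$ integrals over $(x,x')$. Each integrand contains $f(x)f(x')$, two derivatives of $\bar\Psi$, and $m$ covariances between coordinates of $Z(x)$ and $Z(x')$. Apply (5) to one covariance and bound the others by $C$. This gives

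$$E\bar H_S^2\le\frac{C^m\bar A_m^2}{n_0(N)_m^2}. \tag{7}$$

Since $\binom{N+1}m(1-\frac m{N+1})^2\le\binom Nm$ and $1/n_0\le2N/n'$, summing over $S$ completes the proof. ■

Now let $\nu=n/k$ and $\beta=s/d$. Note that $4^J\asymp\nu$, and that $n_j\asymp\nu4^{-j}$ and $|I_j|\ge n/2$ for $j\le J$. Define

$$u_j=2^j(4^j/\nu)^\beta,\qquad e_j=1-\lambda_j+\lambda_ju_j,\qquad b_j=2^{-jr}\begin{cases}\min(u_j,u_j^2)&\text{if }\lambda_j=1,\\ \min(1,u_j)&\text{if }\lambda_j=0.\end{cases}$$

Let $\mu_j,\rho_{1j},\rho_{2j}$ be the quantities of Lemmas 7 and 8 for $T_j$.

**Lemma 9** *For $j\le J$ and either value of $\lambda_j$,*

$$|ET_j-EP_j(x,g(x))|\le Cb_j,\qquad n^{1/2}\|T_j-ET_j\|\le C2^{j(1-r)}(1+e_j),$$

$$n^{1/2}\|\rho_{1j}\|\le C2^{j(1-r)}e_j,\qquad n^{1/2}\|\rho_{2j}\|\le C2^{j(1-r)}(k^{-1/2}+e_j).$$

**Proof.** By Lemma 7, $\mu_j$ is bounded and $2^j|\mu_j-g|\le Cu_j$. By Lemma 8, the bias is the expectation of

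$$P_j(x,\mu_j)+\lambda_j\nabla P_j(x,\mu_j)'(g-\mu_j)-P_j(x,g).$$

Lemma 6 bounds this by $Cb_j$, using Taylor's theorem when $u_j\le1$ and bounding each term separately when $u_j>1$.

For a multi-index $\alpha$ of order $m$,

$$\partial^\alpha\Psi_j=(1-\lambda_jm)\partial^\alpha P_j+\lambda_j(\nabla\partial^\alpha P_j)'(y-t).$$

The same formula holds for $\bar\Psi_j$ with $g(x)$ in place of $y$. Lemma 6 therefore gives

$$A_m\le C^{m+1}2^{j(m+1-r)},\qquad\bar A_1\le C2^{j(1-r)}e_j,\qquad\bar A_m\le C^{m+1}2^{j(m-r)}(1+e_j).$$

Insert these in Lemma 8 with $N=k4^j$. The powers $4^{jm}$ cancel, and $\sum_{m\ge m_0}(C/k)^m/m!\le Ck^{-m_0}$ for $m_0=1,2$. This bounds $\rho_{1j}$ and $\rho_{2j}$. The remaining iid average has standard deviation at most $Cn^{-1/2}A_0$. ■

**Lemma 10** *Let $\varepsilon=\nu^{-rs/(2s+d)}$. With $\lambda_j$ given by (4),*

$$\sum_{j\le J}b_j\le C\Lambda(\nu^{-2\beta}+\varepsilon)+C\nu^{-1/2-\eta},$$

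*where $\Lambda=\ln\nu$ if $r=2+4\beta$ and $\Lambda=1$ otherwise.*

**Proof.** Define the real number $j^*$ by $4^{j^*}=\nu^{1-1/(1+2\beta)}$. Then $u_j=2^{(j-j^*)(1+2\beta)}$ and $\varepsilon=2^{-rj^*}$.

The terms with $\lambda_j=1$ and $j\le j^*$ equal $\nu^{-2\beta}2^{j(2+4\beta-r)}$. This geometric sequence runs from $\nu^{-2\beta}$ at $j=0$ to $\varepsilon$ at $j=j^*$, so its sum is at most $C\Lambda(\nu^{-2\beta}+\varepsilon)$. The terms with $\lambda_j=0$ and $j>j^*$ equal $2^{-jr}$ and sum to at most $C\varepsilon$. Every other term equals

$$\varepsilon\,2^{(j-j^*)(1+2\beta-r)}. \tag{8}$$

If $r\le2$, define $j_0$ by $4^{j_0}=\nu^{1-1/r}$. The terms (8) have $j$ between $j^*$ and $j_0$, and $j_0-j^*$ has the sign of $r-1-2\beta$. Hence they decay geometrically away from $j^*$, or there is at most one of them, and their sum is at most $C\varepsilon$.

If $r>2$, the terms (8) have $j^*<j\le J$. Their sum is at most $C\varepsilon$ when $r>1+2\beta$. Otherwise they are nondecreasing, with sum at most $(J+1)2^{-Jr}u_J\le C\nu^{-(r-1)/2}\ln\nu\le C\nu^{-1/2-\eta}$. ■

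**Proof.** (of Theorem 1) By Lemma 6, the omitted terms $\sum_{j>J}P_j(x,g(x))$ are at most $C\nu^{-r/2}\le C\varepsilon$ in absolute value. If $\lambda_j=1$ and $u_j>1$, then

$$2^{j(1-r)}e_j=2^jb_j\le C\nu^{1/2}b_j. \tag{9}$$

In all other cases $e_j\le1$. Lemma 9 and the triangle inequality give

$$\|\hat\theta-\theta\|\le C\Big(\varepsilon+\sum_{j\le J}b_j+n^{-1/2}\sum_{j\le J}2^{j(1-r)}\Big).$$

The last term is $O(n^{-1/2})$ if $r>1$. If $r\le1$, it is $O(n^{-r/2}\ln n)=O(\varepsilon)$. Lemma 10 completes the proof. ■

**Proof.** (of Theorem 2) Here $r>1$, and Lemma 10 gives $\sum_jb_j\le C\nu^{-1/2-\eta}$. Including the omitted terms,

$$n^{1/2}|E\hat\theta-\theta|\le Ck^{1/2}\nu^{-\eta}. \tag{10}$$

We also have

$$\sum_{j\le J}2^{j(1-r)}(e_j+2^j\nu^{-1/2})\le C\nu^{-\eta}. \tag{11}$$

To see this, treat the parts in turn. Terms $e_j$ with $\lambda_j=0$ occur only for $j\ge j_0$ and contribute at most $C2^{j_0(1-r)}$. Those with $\lambda_j=1$ and $u_j>1$ are handled by (9). For the rest, use $u_j\le u_j^a$ when $u_j\le1$, and $2^j\nu^{-1/2}\le C(2^j\nu^{-1/2})^a$, where $0<a\le1$ and $a(1+2\beta)<r-1$.

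Define $\psi_j$ as $\psi$ is defined, with $P_j$ in place of $\varphi$ and $EP_j(x,g)$ in place of $\theta$. By Lemma 6, $\psi=\sum_j\psi_j$ and $\|\psi_j\|\le C2^{j(1-r)}$. Furthermore,

$$\|\Psi_j(z,\mu_j(x))-ET_j-\psi_j(z)\|\le C2^{j(1-r)}e_j.$$

This follows from the bounds on the two terms if $\lambda_j=0$, and from $\nabla\Psi_j=\nabla^2P_j\,(y-t)$ if $\lambda_j=1$. At most $N_j$ observations lie outside $I_j$. The averages of $\psi_j$ over $I_j$ and over the whole sample therefore differ in $L^2$ by at most $Cn^{-1/2}2^{j(1-r)}2^j\nu^{-1/2}$. Combining these facts with Lemma 9 and (11),

$$n^{1/2}(\hat\theta-E\hat\theta)=n^{-1/2}\sum_i\psi(z_i)+n^{1/2}\sum_{j\le J}\rho_{2j}+\zeta,\qquad\|\zeta\|\le C\nu^{-\eta}.$$

The middle term has norm at most $C(k^{-1/2}+\nu^{-\eta})$ and, by Lemma 8, is uncorrelated with the first. Together with (10), this proves (b) and the variance bounds in (a).

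It remains to prove normality for fixed $k$. By Lemma 9 and (11), the terms with $j>J'$ contribute at most $C2^{J'(1-r)}+o(1)$ to $n^{1/2}(\hat\theta-E\hat\theta)$ in $L^2$. It suffices to show that, for each large fixed $J'$, the standardized version of

$$V=n^{1/2}\sum_{j\le J'}T_j=n^{-1/2}\sum_iv_i$$

is asymptotically normal, where $v_i$ collects the summands of (3) for observation $i$. The variance of $V$ is bounded away from zero for large $n$ because $\sigma>0$. Constants may now depend on $J'$ and $k$.

Each polar form is affine in $y_i$ and in each of a bounded number of fits, and these fits are independent given $z_i$. Hence $E|v_i|^9\le C$ by Lemma 7.

The variable $v_i$ uses $K$ neighbors from each of a bounded number of groups, each of size at least $cn$. Let $M=\lceil\ln^2n\rceil$. The ordering of the other observations by distance from $x_i$ is a uniform random permutation. So, except with probability $Ce^{-cM}$, all neighbors used are among the $M$ nearest in the whole sample. Set $v_i=0$ on the exceptional event. By Hölder's inequality, this changes $V$ by $o(1)$ in $L^2$.

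We apply Theorem 3.4 of Chatterjee (2008). It concerns $V=n^{-1/2}\sum_iv_i$, where each $v_i$ is a function of the $i$-th of $n$ iid Euclidean points and its $M$ nearest neighbors, and interpoint distances have no atoms. No symmetry in the indices is required. With bounded ninth moments and variance bounded below, it bounds the Wasserstein distance from the standardized $V$ to $N(0,1)$ by $C(M^4n^{-1/18}+M^3n^{-1/6})$, which tends to zero.

Our neighbors are defined by $x$ alone. To accommodate this, fix $n$, truncate the $v_i$ at a large constant, and select the $M$ neighbors using the points $(x_i,\epsilon y_i)$. Their distances have no atoms for all but countably many $\epsilon$, since the atomless law of $(|x_1-x_2|^2,|y_1-y_2|^2)$ charges at most countably many lines. Let $\epsilon\to0$ and then remove the truncation. The bound passes to the limit by dominated convergence. ■

**Proof.** (of Theorem 3) Theorem 1 shows that the left side is at least the right side. We prove the reverse inequality for each of the three terms, allowing constants to depend on $\varphi$ and on the integer $\ell$ below. Let $\pi_t(y)$ be the probability of vertex $y$ when the mean is $t$. It is affine in $t$ and bounded away from zero on $\mathcal G$.

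*(i) The term $1/2$.* Subdividing a segment on which $\varphi$ is not constant gives $t,t'$ with $|t-t'|\le Cn^{-1/2}$ and $|\varphi(t)-\varphi(t')|\ge cn^{-1/2}$. With $f=1$, the models $g\equiv t$ and $g\equiv t'$ have bounded Kullback–Leibler divergence for $n$ observations. Hence $R_n\ge cn^{-1/2}$.

For the other two terms, fix an even $\ell\ge4$. Let $\Pi_0$ and $\Pi_1$ put mass $2^{1-\ell}\binom\ell a$ on the even and the odd $a\in\{0,\dots,\ell\}$, respectively. Then

$$E_0F(U)-E_1F(U)=2^{1-\ell}\Delta^\ell F(0),$$

where $\Delta^\ell$ is the $\ell$-th forward difference. In particular, the moments of order below $\ell$ agree.

Divide $[0,1]^d$ into $M=h^{-d}$ cubes of side $h$, and draw one $U$ independently for each cube. Write $u\in[0,1]^d$ for the rescaled position within a cube. In both constructions each cube has probability $1/M$, and $\theta$ is the average of $F(U)$ over the cubes for some function $F$.

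Let $\mathrm{TV}_m$ be the total variation distance between the two mixture laws of $m$ observations from one cube. Conditioning on the cube of each observation bounds the distance for the whole sample by $M\,E[\mathrm{TV}_m]$, where $m$ is Binomial$(n,1/M)$. Suppose this tends to zero, and the prior standard deviations of $\theta$ are $o(|\Delta^\ell F(0)|)$. Then the method of two fuzzy hypotheses (Tsybakov, 2009, Section 2.7.4) gives $R_n\ge c|\Delta^\ell F(0)|$.

*(ii) The term $2s/d$.* This is smaller than the third term only if $r(\varphi)>2$, so we may assume $\varphi$ is twice continuously differentiable. Choose an interior $t_0$ and a vector $v$ with $\kappa=v'\nabla^2\varphi(t_0)v\ne0$. Let $b$ be a nonzero smooth function with compact support in the open unit cube, with $\int b=0$ and $|b|\le1/(2\ell)$. Set

$$f=1+Ub(u),\qquad g=t_0+\tau\frac{b(u)}{1+Ub(u)}\,v,\qquad\tau=ch^s.$$

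For small $c$, these models belong to $\mathcal P_s$. Since $f$ and $fg$ are affine in $U$, so is the density $f\pi_g(y)$. Thus $\mathrm{TV}_m=0$ for $m<\ell$. The total distance is at most $M(n/M)^\ell$, which tends to zero when $M\asymp n^{1+2/(\ell-1)}$.

Taylor's theorem and $\int b=0$ give

$$F(U)=\int\varphi(g)f\,du=\varphi(t_0)+\frac{\kappa\tau^2}2\int\frac{b^2}{1+Ub}\,du+o(\tau^2).$$

The last integral has a positive $\ell$-th derivative on $[0,\ell]$. Hence $|\Delta^\ell F(0)|\asymp\tau^2$, while the prior standard deviations are $O(\tau^2M^{-1/2})$. Therefore $R_n\ge cn^{-(2s/d)(1+2/(\ell-1))}$. Let $\ell\to\infty$.

*(iii) The third term.* We may assume $r_0=r(\varphi)<1+d/(2s)$. Then $r_0<\min(1,r_0)+d/(2s)$. So there is an $a\in[0,1]$ for which $\varphi$ is Hölder of exponent $a$ (bounded, if $a=0$) and $r_0<a+d/(2s)$. Take any $r$ strictly between these two numbers, and take $\ell>r$.

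Let $\omega(\delta)$ be the maximum of $|\Delta_v^\ell\varphi(t)|$ over $|v|\le\delta$ and $t,t+\ell v\in\mathcal G$, where $\Delta_v$ is the difference with step $v$. If $\omega(\delta)=O(\delta^r)$, then $\varphi$ is the restriction of a function in the Besov space $B^r_{\infty\infty}(\mathbb R^p)$ (Dispa, 2003), and such a function is in $C^{r'}$ for all $r'<r$. This would contradict $r>r_0$. Hence $\omega(\delta)\ge\delta^r$ along a sequence $\delta\to0$.

For such a $\delta$, let $(t_0,v)$ attain the maximum. Choose $h\asymp\delta^{1/s}$ with $1/h$ an integer and $\delta\le ch^s$. Let $b$ be smooth with compact support in the open unit cube, with $0\le b\le1$ and $b=1$ on a set of measure at least $3/4$. Set

$$f=1,\qquad g=t_0+Ub(u)v.$$

These models belong to $\mathcal P_s$ for small $c$, and

$$|\Delta^\ell F(0)|=\Big|\int\Delta^\ell_{b(u)v}\varphi(t_0)\,du\Big|\ge\tfrac34\omega(\delta)-\tfrac14\omega(\delta)\ge\delta^r/2.$$

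The prior standard deviations are $O(\delta^aM^{-1/2})=O(\delta^{a+d/(2s)})=o(\delta^r)$.

Relative to $U=0$, the likelihood ratio of $m$ observations from a cube is $\prod_i(1+U\chi_i)$, where

$$\chi_i=b(u_i)\,\frac{\pi_{t_0+v}(y_i)-\pi_{t_0}(y_i)}{\pi_{t_0}(y_i)}.$$

Under $U=0$, the $\chi_i$ are independent, centered, and bounded by $C\delta$. Expand the product in powers of $U$. The terms are orthogonal, and those of degree below $\ell$ cancel between the two mixtures. Thus

$$E[\mathrm{TV}_m^2]\le\sum_{l\ge\ell}E\binom ml(C\delta)^{2l}\le\sum_{l\ge\ell}\frac{(Cn\delta^2/M)^l}{l!}.$$

With $n=\lfloor\delta^{-2}M^{1-3/\ell}\rfloor$, the total distance is $O(M\cdot M^{-3/2})$, which tends to zero. So $R_n\ge c\delta^r$ along a sequence with $n\asymp\delta^{-2-(1-3/\ell)d/s}$. The lower limit in the theorem is at most $r/[2+(1-3/\ell)d/s]$. Let $\ell\to\infty$ and $r\downarrow r_0$. ■

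**Proof.** (of Corollary 4) The $j$-th term of $\hat\vartheta$ equals $\int P_j(x,\mu_j(x))dx$ plus a sum of orthogonal terms $\bar H_S$ over nonempty $S\subset\{1,\dots,N_j\}$. These are defined as in Lemma 8, with $\Psi=P_j$ and with $dx$ in place of $f(x)dx$. The bound (7) still applies. As in Lemma 9 with $\lambda_j=0$, the standard deviation is at most $Cn^{-1/2}2^{j(1-r)}$ and the bias is at most $C2^{-jr}\min(1,u_j)$. Lemma 9 gives the same bounds for $T_j$ when $\lambda_j=0$.

For $j\le j^*$, the bias bounds form a geometric sequence from $\nu^{-\beta}$ to $\varepsilon$, with ratio $2^{1+2\beta-r}$. For $j>j^*$, they sum to at most $C\varepsilon$. The standard deviations and omitted terms are summed as in the proof of Theorem 1. ■

**Proof.** (of Corollary 5) The density of $\tilde x$ is $(1+f)/2$, and

$$E[\tilde y|\tilde x]=(t_1,t_2)=\Big(\frac f{1+f},\frac{fg}{1+f}\Big),$$

which has bounded $C^s$ norm. Since $(1+f)/2=1/[2(1-t_1)]$, the functional has the form (1) with

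$$\varphi(x,t)=2(1-t_1)\,\Phi\Big(x,\frac{t_1}{1-t_1},\frac{t_2}{t_1}\Big).$$

The range of $(t_1,t_2)$ lies in a known compact subset of $(0,1)\times\mathbb R^p$. Multiplying $\varphi$ by a smooth cutoff equal to one on that set gives Condition 4. Conditions 1 and 2 are immediate. ■

## References

Aronow, P. M. and P. Lopatto, 2026, Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Birgé, L. and P. Massart, 1995, Estimation of integral functionals of a density, Annals of Statistics 23, 11–29.

Brudnyi, Yu. A. and M. I. Ganzburg, 1973, On an extremal problem for polynomials in n variables, Mathematics of the USSR-Izvestiya 7, 345–356.

Cai, T. T. and M. G. Low, 2011, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Annals of Statistics 39, 1012–1041.

Chang, W. and A. K. Kuchibhotla, 2026, Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.

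Chatterjee, S., 2008, A new method of normal approximation, Annals of Probability 36, 1584–1610.

Collier, O. and L. Comminges, 2019, Minimax optimal estimators for general additive functional estimation, arXiv:1908.11070.

Dispa, S., 2003, Intrinsic characterizations of Besov spaces on Lipschitz domains, Mathematische Nachrichten 260, 21–33.

Halmos, P. R., 1946, The theory of unbiased estimation, Annals of Mathematical Statistics 17, 34–43.

Han, Y., J. Jiao and R. Mukherjee, 2020, On estimation of $L_r$-norms in Gaussian white noise models, Probability Theory and Related Fields 177, 1243–1294.

Holtz, O., F. Nazarov and Y. Peres, 2011, New coins from old, smoothly, Constructive Approximation 33, 331–363.

Holzmann, H. and A. Meister, 2024, Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations, arXiv:2407.08494.

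Hou, Y. and Z. Li, 2026, Minimax rates for pointwise CATE estimation: the role of design smoothness, arXiv:2610.18623.

Ibragimov, I. A., A. S. Nemirovskii and R. Z. Khas'minskii, 1986, Some problems on nonparametric estimation in Gaussian white noise, Theory of Probability and Its Applications 31, 391–406.

Ibragimov, R. and U. K. Müller, 2010, t-statistic based correlation and heterogeneity robust inference, Journal of Business and Economic Statistics 28, 453–468.

Jiao, J., W. Gao and Y. Han, 2018, The nearest neighbor information estimator is adaptively near minimax rate-optimal, Advances in Neural Information Processing Systems 31.

Kerkyacharian, G. and D. Picard, 1996, Estimating nonquadratic functionals of a density using Haar wavelets, Annals of Statistics 24, 485–507.

Koltchinskii, V. and M. Zhilova, 2021, Efficient estimation of smooth functionals in Gaussian shift models, Annales de l'Institut Henri Poincaré, Probabilités et Statistiques 57, 351–386.

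Lepski, O., A. Nemirovski and V. Spokoiny, 1999, On estimation of the $L_r$ norm of a regression function, Probability Theory and Related Fields 113, 221–253.

Lewbel, A. and S. M. Schennach, 2007, A simple ordered data estimator for inverse density weighted expectations, Journal of Econometrics 136, 189–211.

Liu, L., R. Mukherjee, W. K. Newey and J. M. Robins, 2017, Semiparametric efficient empirical higher order influence function estimators, arXiv:1705.07577.

McClean, A., S. Balakrishnan, E. H. Kennedy and L. Wasserman, 2024, Double cross-fit doubly robust estimators: beyond series regression, arXiv:2403.15175.

Mukherjee, R., E. Tchetgen Tchetgen and J. Robins, 2015, Lepski's method and adaptive estimation of nonlinear integral functionals of density, arXiv:1508.00249.

Newey, W. K., 1994, The asymptotic variance of semiparametric estimators, Econometrica 62, 1349–1382.

Newey, W. K. and J. M. Robins, 2018, Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

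Park, 2026, as cited in Extrapolation beyond overlap: minimax risk and model sensitivity, arXiv:2612.45279, Section 1.1.2.

Robins, J., L. Li, E. Tchetgen and A. van der Vaart, 2008, Higher order influence functions and minimax estimation of nonlinear functionals, arXiv:0805.3040.

Tsybakov, A. B., 2009, Introduction to Nonparametric Estimation (Springer, New York).
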